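\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\im}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}

\title{Quantized Compressive K-Means Beyond the Monte Carlo Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantized Compressive K-Means summarizes a dataset in $\R^n$ by the averages of $m$ dithered 1-bit features. Schellekens and Jacques justified this \emph{sketch} by showing that it estimates the clustering objective, a Maximum Mean Discrepancy, up to an additive constant and an error of order $m^{-1/2}$. Their later work made the estimate uniform, at the same rate.

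We show that the same sketch determines the objective more accurately. For Gaussian frequencies, and up to logarithmic factors, the error is at most $\sqrt{n\sigma_K/m}+n\sqrt K/m$, where $\sigma_K\le1$ is the truncated $K$-median cost of the data. The bound holds simultaneously for all datasets in a ball, all candidate models and all $K$, with no additive constant and no separation assumption. A matching lower bound, valid for every decoder once $n$ exceeds a power of $\log m$, shows that both terms are necessary.
\end{abstract}

\section{Introduction}

When a dataset is too large to be stored, a model can still be fitted to a few statistics accumulated during acquisition. Compressive K-Means (\texttt{CKM}) \cite{ckm,csl} uses random Fourier moments of the data distribution $\cP$ for this purpose. It looks for a mixture $\cQ$ of $K$ Diracs that is close to $\cP$ in the Maximum Mean Discrepancy (MMD) $\gamma(\cP,\cQ)$. Its quantized variant (\texttt{QCKM}), due to Schellekens and Jacques \cite{qckm}, records only
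\begin{equation}\label{eq:sketch}
\A_f(\cP):=\big(\E_{x\sim\cP}\,f(\omega_j^Tx+\xi_j)\big)_{j=1}^m .
\end{equation}
Here the frequencies $\omega_j\sim\Lambda$ and the dithers $\xi_j\sim\mathcal U([0,2\pi])$ are independent, and $f$ is a periodic \emph{signature}, typically the universal quantizer $q=\operatorname{sign}\cos$.

Let $F_k$ be the Fourier coefficients of $f$, and $f_1$ its first harmonic. The main result of \cite{qckm} states that, for a fixed pair $(\cP,\cQ)$, with probability at least $1-2e^{-C_fm\epsilon^2}$,
\begin{equation}\label{eq:old}
\big|J(\A_f(\cP),\cQ)-\gamma^2(\cP,\cQ)-c_\cP\big|\le\epsilon,
\qquad J(z,\cQ):=\frac{\|z-\A_{f_1}(\cQ)\|^2}{2m|F_1|^2},
\end{equation}
where $c_\cP$ does not depend on $\cQ$. Since $J$ averages $m$ i.i.d.\ terms, the central limit theorem prevents any finer analysis of this cost from improving the rate $m^{-1/2}$, even for $f=q$ and $\cP=\cQ=\delta_0$. We therefore ask: \emph{how accurately does the quantized sketch itself determine the objective $\gamma(\cP,\cdot)$?}

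We answer this question up to logarithmic factors. Let $\widehat\cP$ be any distribution on the data domain having the same sketch as $\cP$. For Gaussian frequencies we prove that, with high probability, for all $\cP$ at once,
\begin{equation}\label{eq:informal}
\sup_{\cQ}\big|\gamma(\widehat\cP,\cQ)-\gamma(\cP,\cQ)\big|
=\widetilde{\mathcal O}\bigg(\min_{K\ge1}\Big\{\sqrt{\frac{n\,\sigma_K(\cP)}{m}}+\frac{n\sqrt K}{m}\Big\}\bigg).
\end{equation}
The error thus decays like $1/m$, up to logarithms, for mixtures of Diracs. In fixed dimension it is $o(m^{-1/2})$ for every distribution. We also construct distributions with identical quantized sketches showing that, in high dimension, no decoder can improve either term. The acquisition scheme of \cite{qckm} is left unchanged. The guarantee is information-theoretic: we do not give a polynomial-time algorithm for finding $\widehat\cP$.

\paragraph{Outline:} Sec.~\ref{sec:back} fixes the setting. Sec.~\ref{sec:general} proves a uniform sampling inequality for general signatures. Sec.~\ref{sec:quant} derives our main result (Prop.~\ref{prop:main}), its consequences for clustering, and an explicit correction of the cost $J$. Sec.~\ref{sec:lower} proves the lower bound (Prop.~\ref{prop:lower}), and Sec.~\ref{sec:concl} concludes.

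\paragraph{Related work:} The closest results are \cite{waves,acl}. They make the approximation behind \eqref{eq:old} uniform for mean Lipschitz signatures and deduce excess risk bounds. Accuracy $\epsilon$ on a ball is obtained there with $m=\widetilde{\mathcal O}(n\epsilon^{-2})$. Unquantized sketches of separated mixtures are analyzed in \cite{cluster,belhadji}, with sizes of order $nK^2$. Noise shaping \cite{sigmadelta} reduces the quantization error of random Fourier features by changing the encoder. For a single signal, the $1/m$ rate of consistent reconstruction is well known \cite{goyal,jacques16}. Optimized weights are also known to beat Monte Carlo rates in random feature expansions \cite{bach}. In our setting the bits of arbitrarily many signals are pooled, so that they can cancel each other.

Our proofs borrow several ideas. We use Maurey's empirical method level by level, as in \cite{rv,hr}, together with Okamoto's square-root inequality \cite{okamoto} and the oscillation envelopes of \cite{waves}. Recovery in transport distance with an error proportional to the $K$-median cost was developed, for other sketches, in \cite{ip,backurs}. Transport distances are compared with kernel norms in \cite{vayer} and with sliced distances in \cite{nws}. The comparison we need treats the Gaussian kernel as a Schur square, in the spirit of \cite{vybiral}, and uses a positivity argument familiar from low-rank recovery \cite{kkrt}.

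\section{Background: sketches, discrepancies and transport}\label{sec:back}

The data lie in the ball $\Sigma:=\{x\in\R^n:\|x\|\le R\}$, with $R\ge1$. We assume $m\ge n$ and set
\[
L:=\log(3Rm).
\]
The unit of length is chosen so that $\E\|\omega\|\le\sqrt n$. The \emph{Gaussian case} is $\Lambda=\mathcal N(0,I_n)$. The signature $f:\R\to[-1,1]$ is $2\pi$-periodic, has $F_1\ne0$, and has finite variation $V$ over a period. It has a \emph{jump} if its left and right limits differ somewhere, as they do for $q$. The constants $C,c>0$ depend only on $f$ and may change from line to line.

Some regularity of $f$ is needed for uniform statements. Indeed, if $q$ is set to zero on a periodic dense $G_\delta$ set of measure zero, then by Baire's theorem the Diracs at a dense set of points all have zero sketch.

Writing $\phi_\cP$ for the characteristic function, we define
\[
\gamma_k^2(\cP,\cP'):=\E_{\omega}|\phi_\cP(k\omega)-\phi_{\cP'}(k\omega)|^2,\qquad
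\Delta(\cP,\cP'):=\frac{\|\A_f(\cP)-\A_f(\cP')\|}{\sqrt m}.
\]
The MMD is $\gamma:=\gamma_1\le2$. In the Gaussian case its kernel is $\kappa(x,y)=e^{-\|x-y\|^2/2}$. Let $W$ be the $1$-Wasserstein distance for the metric $\rho(x,y):=\min(\|x-y\|,1)$, and let
\[
\sigma_K(\cP):=\inf_{|\cC|\le K}\ \E_{x\sim\cP}\min_{c\in\cC}\rho(x,c)\ \in[0,1].
\]
A distribution $\widehat\cP$ on $\Sigma$ is \emph{consistent} if $\A_f(\widehat\cP)=\A_f(\cP)$. By Carath\'eodory's theorem there is always one with at most $m+1$ atoms.

We put $f_x(\omega,\xi):=f(\omega^Tx+\xi)$. For functions of $(\omega,\xi)$, the symbols $\E,\Pb$ refer to the law of this pair, and $\E_m,\Pb_m$ to the empirical law of the $m$ pairs in the sketch. The cumulative variation of $f$ equals $Vt/2\pi$ plus a periodic function, so
\begin{equation}\label{eq:var}
\E_\xi\operatorname{Variation}\big(f;[t+\xi,\,t+h+\xi]\big)=Vh/2\pi\qquad(t\in\R,\ h\ge0).
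\end{equation}
We use two standard tail bounds. If $Y$ is a sum of independent $[0,1]$-valued variables, then $\E e^Y\le e^{2\E Y}$ and $\E e^{-Y}\le e^{-\E Y/2}$, whence
\begin{equation}\label{eq:chernoff}
\Pr(Y>2\E Y+u)\le e^{-u},\qquad \Pr(\E Y>2Y+2u)\le e^{-u}.
\end{equation}
If $\hat p$ averages $N$ i.i.d.\ $[0,1]$-valued variables of mean $p$, then Hoeffding's relative entropy bound \cite{hoeffding} and the inequality $\mathrm{kl}(p',p)\ge(\sqrt{p'}-\sqrt p)^2$ give
\begin{equation}\label{eq:okamoto}
\Pr\big(|\sqrt{\hat p}-\sqrt p|>t\big)\le2e^{-Nt^2}.
\end{equation}

\section{Consistent decoding with general signature functions}\label{sec:general}

How different can two distributions with nearly equal sketches be? Moving mass over a short distance changes few features, so the sampling error should scale with the transport distance. The next proposition establishes this for all harmonics of $f$ at once.

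\begin{proposition}\label{prop:sampling}
With probability at least $1-e^{-nL}$, for all distributions $\cP,\cP'$ on $\Sigma$,
\begin{equation}\label{eq:sampling}
S^2(\cP,\cP'):=\sup_{k\ge1}|F_k|^2\gamma_k^2(\cP,\cP')\le C\Big(\Delta^2(\cP,\cP')+\frac{nL^3}{m}\,w\Big).
\end{equation}
One can always take $w=1$. In the Gaussian case one can also take $w=\sqrt L\,W(\cP,\cP')+1/m$.
\end{proposition}

\begin{proof}
For a distribution $\Gamma$ on $\Sigma^2$ and $a\in\{1/m,2/m,\dots,1\}$, define the functions of $(\omega,\xi)$
\[
u_\pm:=\tfrac12\int(f_x-f_y)_\pm\ud\Gamma(x,y)\in[0,1],\qquad H_\Gamma:=\sqrt{u_++a}-\sqrt{u_-+a}\in[-1,1].
\]
Note that $|\sqrt{u+a}-\sqrt{u'+a}|\le|\sqrt u-\sqrt{u'}|\le\sqrt{|u-u'|}$. We first show that, for all $\Gamma$ and $a$,
\begin{equation}\label{eq:H}
\E H_\Gamma^2\le C\,\E_mH_\Gamma^2+CnL^3/m .
\end{equation}

\emph{Step 1: discretization.} Let $\Sigma_0\subset\Sigma$ be an $m^{-2}$-net with $|\Sigma_0|\le(3Rm^2)^n\le e^{2nL}$. For $x\in\Sigma_0$, let $o_x$ be the minimum of $2$ and the variation of $f$ on the interval of center $\omega^Tx+\xi$ and radius $\|\omega\|/m^2$. Then $|f_{x'}-f_x|\le o_x$ whenever $\|x'-x\|\le m^{-2}$, and $\E o_x\le V/m$ by \eqref{eq:var}. Apply \eqref{eq:chernoff} to $o_x/2$ with $u=4nL$. Outside an event of probability $e^{-2nL}$,
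\begin{equation}\label{eq:env}
\max_{x\in\Sigma_0}\,(\E o_x+\E_mo_x)\le CnL/m .
\end{equation}
If $\Gamma_0$ is obtained from $\Gamma$ by rounding both points to $\Sigma_0$, then $(H_\Gamma-H_{\Gamma_0})^2\le2\int(o_x+o_y)\ud\Gamma_0$. Hence it suffices to prove \eqref{eq:H} for $\Gamma$ supported on $\Sigma_0^2$.

\emph{Step 2: level sets.} Let $\mathcal T:=\{2^{-i}:0\le i\le\log_2m\}$ and $N_t:=\lceil4t^{-2}\log(4m)\rceil\le CL/t^2$ for $t\in\mathcal T$. There are at most $e^{4nLN_t}$ empirical measures $\Gamma'$ of $N_t$ points of $\Sigma_0^2$. By \eqref{eq:chernoff} with $u=8nLN_t$, for all $t$, $a$ and such $\Gamma'$,
\begin{equation}\label{eq:level}
\Pb(|H_{\Gamma'}|>2t)\le2\,\Pb_m(|H_{\Gamma'}|>2t)+CnL^2/(mt^2),
\end{equation}
outside an event of probability $m^2e^{-4nL}\le e^{-2nL}$. Fix a draw satisfying \eqref{eq:env} and \eqref{eq:level}; the rest of the proof holds for every such draw.

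Given $\Gamma$, let $\Gamma'$ be the empirical measure of $N_t$ independent samples from $\Gamma$. At each fixed $(\omega,\xi)$, \eqref{eq:okamoto} shows that $|H_{\Gamma'}-H_\Gamma|>t$ with probability at most $4e^{-N_tt^2/4}\le1/m$. Averaging \eqref{eq:level} over $\Gamma'$ therefore gives
\[
\Pb(|H_\Gamma|>3t)\le2\,\Pb_m(|H_\Gamma|>t)+3/m+CnL^2/(mt^2).
\]
Multiply by $t^2$ and sum over the at most $CL$ levels. This proves \eqref{eq:H}, since every $h\in[-1,1]$ satisfies
\[
h^2\le36m^{-2}+36\sum_{t\in\mathcal T}t^2\one\{|h|>3t\},\qquad \sum_{t\in\mathcal T}t^2\one\{|h|>t\}\le\tfrac43h^2 .
\]

\emph{Step 3: integration over the dither.} Let $\Gamma$ be an optimal coupling for $W(\cP,\cP')$, and set
\[
D:=\int f_x\ud(\cP-\cP')(x)=2H_\Gamma\big(\sqrt{u_++a}+\sqrt{u_-+a}\big),\qquad
b(\omega):=\int\min\big(1,|\omega^T(x-y)|\big)\ud\Gamma .
\]
Then $16a\,\E_mH_\Gamma^2\le\E_mD^2=\Delta^2$, and $\E_\xi(u_++u_-)\le Cb(\omega)$ by \eqref{eq:var}. By Cauchy--Schwarz in $\xi$,
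\[
|F_k|^2|\phi_\cP(k\omega)-\phi_{\cP'}(k\omega)|^2=\big|\E_\xi[De^{-\im k\xi}]\big|^2\le\min\big\{4,\ C(b(\omega)+a)\,\E_\xi H_\Gamma^2\big\}.
\]
If $a$ is such that $\Pb(b>a)\le m^{-2}$, integrating in $\omega$ and using \eqref{eq:H} yields
\[
S^2\le4m^{-2}+Ca\,\E H_\Gamma^2\le C(\Delta^2+anL^3/m).
\]
The value $a=1$ is always admissible. In the Gaussian case, Minkowski's inequality gives $(\E b^p)^{1/p}\le C\sqrt p\,W(\cP,\cP')$ for $p\ge1$. Markov's inequality with $p=2L$ then provides an admissible $a\le C\sqrt L\,W(\cP,\cP')+1/m$.
\end{proof}

With $w=1$, a consistent $\widehat\cP$ already satisfies $|\gamma(\widehat\cP,\cQ)-\gamma(\cP,\cQ)|\le C\sqrt{nL^3/m}$ for all $\cQ$, whatever $\Lambda$ and $f$. To pass below this rate, we must show that $W(\cP,\widehat\cP)$ is small.

\section{Fast rates for quantized sketches}\label{sec:quant}

A discontinuous signature has harmonics of size $1/k$, and the $k$th harmonic observes the data at resolution $1/k$. These harmonics act as noise in \eqref{eq:old}. Here we use them to control the transport distance.

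\begin{lemma}\label{lem:inverse}
In the Gaussian case, if $f$ has a jump, then for all $\cP,\cP'$ and $K\le m$,
\[
W(\cP,\cP')\le C\sqrt L\,\big(\sigma_K(\cP)+1/m+L\sqrt K\,S(\cP,\cP')\big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: choice of harmonics.} By Wiener's lemma \cite{katznelson}, the mean of $|\hat\nu(k)|^2$ over $|k|\le M$ tends to $\sum_t|\nu(\{t\})|^2$, for any finite signed measure $\nu$ on the circle. Applied to the derivative of $f$, it shows that the mean of $k^2|F_k|^2$ over $1\le k\le M$, hence also over $M<k\le2M$, has a positive limit. We can thus choose integers $1=k_0<k_1<\cdots$ with
\[
2k_i\le k_{i+1}\le Ck_i,\qquad k_i|F_{k_i}|\ge c .
\]
(For $f=q$, take $k_i=3^i$.) In particular $\gamma_{k_i}/k_i\le CS$. Let $I\le CL$ be the first index with $k_I\ge m$.

Fix a nonempty set $\cC$ of at most $K$ points. Put $d(x):=\operatorname{dist}(x,\cC)$ and $\sigma:=\int\min(1,d)\ud\cP$.

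\emph{Step 2: one scale.} Let $k=k_i$ and $r_i:=1/(\sqrt2k_i)$. Let $\psi_x\in L^2(\R^n)$ be the square root of the density of $\mathcal N(x,r_i^2I_n)$, so that $\langle\psi_x,\psi_y\rangle=e^{-k^2\|x-y\|^2/4}$. The operator $T_\cP:=\int\psi_x\otimes\psi_x\ud\cP(x)$ is positive with unit trace. The difference $E:=T_\cP-T_{\cP'}$ has trace zero and Hilbert--Schmidt norm $\gamma_k$.

Let $\Pi$ be the spectral projector of $T:=\sum_{c\in\cC}\psi_c\otimes\psi_c$ for the eigenvalues exceeding $1/m$, and let $\Pi^\perp$ be its complement. Then $\operatorname{rank}\Pi\le K$, $\Pi\preceq mT$, and $\|\Pi^\perp\psi_c\|^2\le\|\Pi^\perp T\Pi^\perp\|\le1/m$ for $c\in\cC$. Comparing $x$ with its nearest center for the second bound, we get
\begin{equation}\label{eq:proj}
\|\Pi\psi_x\|^2\le m^2e^{-k^2d(x)^2/2},\qquad\|\Pi^\perp\psi_x\|^2\le2/m+4\min(1,k^2d(x)^2).
\end{equation}
Set $e_i:=\tr(\Pi^\perp T_\cP)+\sqrt K\gamma_k$. Then $\tr(\Pi^\perp T_{\cP'})=\tr(\Pi^\perp T_\cP)+\tr(\Pi E)\le e_i$. By \eqref{eq:proj}, $\|\Pi^\perp\psi_x\|^2\ge1/2$ when $d(x)\ge2\sqrt L/k$, so
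\begin{equation}\label{eq:tail}
\cP'\big(d\ge2\sqrt L/k_i\big)\le2e_i .
\end{equation}
The decomposition $E=\Pi E+\Pi^\perp E\Pi+\Pi^\perp E\Pi^\perp$ bounds the trace norm of $E$ by
\[
2\sqrt K\gamma_k+\tr(\Pi^\perp T_\cP)+\tr(\Pi^\perp T_{\cP'})\le3e_i.
\]
Write $G_rh(x):=\E h(x+rg)$ with $g\sim\mathcal N(0,I_n)$. Testing $E$ against multiplication by a bounded function $h$ gives
\begin{equation}\label{eq:tv}
\Big|\int G_{r_i}h\ud(\cP-\cP')\Big|\le3e_i\|h\|_\infty .
\end{equation}

\emph{Step 3: summation over scales.} Since $\sum_i\min(1/k_i,k_id^2)\le C\min(1,d)$, \eqref{eq:proj} implies
\[
\mathcal E:=\frac1m+\sum_{i=0}^I\frac{e_i}{k_i}\le C\big(\sigma+1/m+L\sqrt KS\big).
\]
Splitting the range of $d$ at the points $2\sqrt L/k_i$ and using \eqref{eq:tail} gives $\int\min(1,d)\ud\cP'\le C\sqrt L\,\mathcal E$.

By Kantorovich duality, it remains to bound $\int h\ud(\cP-\cP')$ for $h:\R^n\to[0,1]$ that is $1$-Lipschitz for $\rho$. Define
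\[
\|v\|_*:=\max_{c\ne c'\in\cC}\frac{v^T(c-c')}{\|c-c'\|},\qquad
\tilde h(x):=\min\Big\{1,\ \min_{c\in\cC}\big(h(c)+\|x-c\|_*\big)\Big\},
\]
with $\|\cdot\|_*=0$ if $|\cC|=1$. This seminorm is at most the Euclidean norm and equals it on differences of centers. Thus $\tilde h=h$ on $\cC$, and $|\tilde h-h|\le2\min(1,d)$. Moreover $\E\|g\|_*\le\sqrt{2\log K^2}\le2\sqrt L$, so $\|\tilde h-G_r\tilde h\|_\infty\le2\sqrt L\,r$. With $r_i':=(r_{i-1}^2-r_i^2)^{1/2}\le C/k_i$, write
\[
\tilde h=(\tilde h-G_{r_I}\tilde h)+\sum_{i=1}^IG_{r_i}(\tilde h-G_{r_i'}\tilde h)+G_{r_0}\tilde h .
\]
The first term is at most $C\sqrt L/m$ in absolute value, and \eqref{eq:tv} applies to the others. Hence $|\int\tilde h\ud(\cP-\cP')|\le C\sqrt L\,\mathcal E$, and $W(\cP,\cP')\le2\sigma+C\sqrt L\,\mathcal E$. Taking the infimum over $\cC$ ends the proof.
\end{proof}

Prop.~\ref{prop:sampling} bounds $S$ by $\sqrt W$, and Lemma~\ref{lem:inverse} bounds $W$ by $S$. Together they give our main result.

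\begin{proposition}[Main result]\label{prop:main}
Let $\Lambda=\mathcal N(0,I_n)$ and let $f$ have a jump, e.g., $f=q$. Set
\[
\varepsilon_K(\cP):=L^2\sqrt{\frac{n\,\sigma_K(\cP)}m}+L^5\,\frac{n\sqrt K}m .
\]
With probability at least $1-e^{-nL}$, for all distributions $\cP,\cP'$ on $\Sigma$ and all $K\ge1$,
\begin{align}
\gamma(\cP,\cP')&\le C\big(\Delta(\cP,\cP')+\varepsilon_K(\cP)\big),\label{eq:mainG}\\
W(\cP,\cP')&\le C\Big(L^{3/2}\sqrt K\,\Delta(\cP,\cP')+\sqrt L\,\sigma_K(\cP)+L^{13/2}\frac{nK}m\Big).\label{eq:mainW}
\end{align}
In particular, every consistent $\widehat\cP$ satisfies, for all distributions $\cQ$ on $\R^n$,
\begin{equation}\label{eq:mainQ}
\tfrac14\big|\gamma^2(\widehat\cP,\cQ)-\gamma^2(\cP,\cQ)\big|\le\big|\gamma(\widehat\cP,\cQ)-\gamma(\cP,\cQ)\big|\le C\min_{K\ge1}\varepsilon_K(\cP).
\end{equation}
\end{proposition}

\begin{proof}
Work on the event of Prop.~\ref{prop:sampling} and put $\overline W:=W(\cP,\cP')+1/m$, so that
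\begin{equation}\label{eq:SW}
S^2\le C\big(\Delta^2+nL^{7/2}\,\overline W/m\big).
\end{equation}
For $K\le m$, Lemma~\ref{lem:inverse} gives
\[
\overline W\le C\Big(\sqrt L\,\sigma_K+\sqrt L/m+L^{3/2}\sqrt K\Delta+\sqrt{nKL^{13/2}\,\overline W/m}\Big).
\]
The last term, constant included, is at most $\overline W/2+CnKL^{13/2}/m$. Thus the right-hand side of \eqref{eq:mainW} bounds $\overline W$. This is also true for $K>m$, since $\overline W\le2$. Inserting this bound in \eqref{eq:SW},
\[
S^2\le C\Big(\Delta^2+\frac{L^5n\sqrt K}m\,\Delta+\frac{L^4n\sigma_K}m+\frac{L^{10}n^2K}{m^2}\Big).
\]
As $\gamma\le S/|F_1|$, \eqref{eq:mainG} follows. The triangle inequality and $\gamma\le2$ give \eqref{eq:mainQ}.
\end{proof}

For a mixture of $K$ Diracs with arbitrary weights and positions, the error in \eqref{eq:mainQ} is $\widetilde{\mathcal O}(n\sqrt K/m)$. For an arbitrary $\cP$, covering $\Sigma$ gives $\sigma_K\le CRK^{-1/n}$. With $n,R$ fixed and $K=\lceil m^{n/(n+1)}\rceil$, the error is therefore $\widetilde{\mathcal O}(m^{-1/2-1/(2n+2)})$. Exact consistency is not required: by \eqref{eq:mainG}, a mismatch $\Delta$ adds only $C\Delta$.

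\paragraph{Clustering:} For $\cC\subset\Sigma$, the loss $\operatorname{dist}(x,\cC)^2$ is $4R^2$-Lipschitz for $\rho$ on $\Sigma$. By \eqref{eq:mainW}, the optimal $K$-means centroids of a consistent $\widehat\cP$ thus have excess mean squared error on $\cP$ at most
\[
CR^2\big(\sqrt L\,\sigma_K(\cP)+L^{13/2}nK/m\big).
\]
So $m=\widetilde{\mathcal O}(nK/\eta)$ 1-bit features bring the last term down to $\eta$. Also, if $\cQ$ has $K$ atoms in $\Sigma$, then $\sigma_K(\cQ)=0$. Applying \eqref{eq:mainG} and \eqref{eq:mainW} to the pair $(\cQ,\cP)$ certifies the output $\cQ$ of any heuristic from the computable residual $\Delta(\cP,\cQ)$.

\paragraph{Role of the jump:} Inequality \eqref{eq:mainW} fails for $f=\cos$. Take $n=R=1$ and $m=K^3$, and let $\cP,\cP'$ be the positive and negative parts of $4^{1-K}\sum_{i=0}^{2K-1}(-1)^i\binom{2K-1}{i}\delta_{i/(2K)}$. Each has $K$ atoms, $W\ge1/(2K)$, and $|\phi_\cP(\omega)-\phi_{\cP'}(\omega)|=4^{1-K}|2\sin(\omega/4K)|^{2K-1}$. With probability tending to one, all $|\omega_j|\le2K$, so $\Delta\le4^{1-K}$. This contradicts \eqref{eq:mainW} for large $K$.

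\paragraph{An explicit cost:} A pilot estimate $\cP_0$, such as the output of \texttt{QCKM}, can serve as a control variate for $J$. This gives a cost with the same smoothness as $J$, whose error shrinks as the pilot improves. The pilot may depend on the sketch.

\begin{proposition}\label{prop:pilot}
In the Gaussian case, define $J_{\cP_0}(z,\cQ):=J(z,\cQ)-J(\A_f(\cP_0),\cQ)+\gamma^2(\cP_0,\cQ)$. With probability at least $1-e^{-nL}$, for all $\cP,\cP_0$ on $\Sigma$ there is a number $c_0$ such that, for all $\cQ$ on $\Sigma$,
\[
\big|J_{\cP_0}(\A_f(\cP),\cQ)-\gamma^2(\cP,\cQ)-c_0\big|\le C\Big(\sqrt{nL\,W(\cP,\cP_0)/m}+nL/m\Big).
\]
\end{proposition}

\begin{proof}
Let $Y_{x,y,v}:=(f_x-f_y)f_1(\omega^Tv+\xi)$. Then $|Y|\le4$ and $\E Y=2|F_1|^2(\kappa(x,v)-\kappa(y,v))$, while $\E Y^2\le C\rho(x,y)$ by \eqref{eq:var}. Bernstein's inequality and a union bound give, outside an event of probability $e^{-2nL}$,
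\[
|(\E_m-\E)Y_{x,y,v}|\le C\big(\sqrt{nL\rho(x,y)/m}+nL/m\big)\qquad(x,y,v\in\Sigma_0).
\]
This extends to $\Sigma^3$ by \eqref{eq:env}, applied to $f$ and $f_1/2$. The total failure probability is at most $3e^{-2nL}\le e^{-nL}$. Let $\Gamma$ be an optimal coupling of $\cP$ and $\cP_0$. Expanding the squares shows that $J_{\cP_0}(\A_f(\cP),\cQ)-\gamma^2(\cP,\cQ)$ is a term independent of $\cQ$ minus
\[
|F_1|^{-2}\iint(\E_m-\E)Y_{x,y,v}\ud\Gamma(x,y)\ud\cQ(v).
\]
Jensen's inequality concludes the proof.
\end{proof}

\section{Optimality of the rate}\label{sec:lower}

We now show that both terms of $\varepsilon_K$ are unavoidable. For a unit vector $u$, let
\[
\theta_u(x):=\kappa(x,u)-\kappa(x,-u)=2e^{-(1+\|x\|^2)/2}\sinh(u^Tx).
\]
Then $\gamma^2(\cP,\delta_{-u})-\gamma^2(\cP,\delta_u)=2\int\theta_u\ud\cP$. Suppose $\cP$ and $\cP'$ have the same sketch. Any cost computed from that sketch must then miss $\gamma^2$ by at least $\frac12\int\theta_u\ud(\cP-\cP')$ on one of the pairs $(\cP,\delta_{\pm u})$, $(\cP',\delta_{\pm u})$. This remains true if an offset independent of $\cQ$ is allowed, as in \eqref{eq:old}.

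\begin{proposition}\label{prop:lower}
There is an absolute constant $C$ with the following property. Let $f=q$, $\Lambda=\mathcal N(0,I_n)$ and $\ell:=\lceil\log_2m\rceil$. Assume $m\ge C$, $n\ge\ell^8$, $1\le K\le m/n$ and $0\le\sigma\le1$. With probability at least $1-1/m$, there are distributions $\cP,\cP'$ on the unit ball and a unit vector $u$ such that
\[
\A_q(\cP)=\A_q(\cP'),\qquad\sigma_K(\cP),\,\sigma_K(\cP')\le\sigma,\qquad
\int\theta_u\ud(\cP-\cP')\ge\ell^{-C}\Big(\sqrt{\frac{n\sigma}m}+\frac{n\sqrt K}m\Big).
\]
\end{proposition}

We start from one heavy \emph{dipole} $\delta_x-\delta_y$ along the first axis, and cancel its sketch with dipoles lying in $\{x_1=0\}$, where $\theta_{e_1}$ vanishes. Random dipoles remove most of the residual. Dipoles placed at intersections of quantization boundaries remove the rest exactly.

\begin{proof}
A quantity is \emph{negligible} if its absolute value is at most $e^{-c\ell^2}$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. We may intersect polynomially many such events.

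Let $\tau_j\in(-\pi/2,\pi/2]$ satisfy $\xi_j+\tau_j\in\pi/2+\pi\mathbb Z$. The $\tau_j$ are independent and uniform. Up to an affine change of its values, the $j$th feature is a function $h_j$ with
\begin{equation}\label{eq:half}
h_j(x)=\one\{\omega_j^Tx>\tau_j\}\qquad\text{whenever }|\omega_j^Tx|<\pi/2\text{ and }\omega_j^Tx\ne\tau_j.
\end{equation}
Almost surely, none of the atoms below lies on a quantization boundary. Put $k:=\ell^{-24}\max(K,\sigma m/n)$. The rate in the statement is at most $2\ell^{12}\sqrt k\,n/m$.

\emph{Step 0: the case $k<1$.} The number of $j$ with $|\tau_j|\le n/m$ has mean $2n/\pi$, and is smaller than $n$ w.o.p. Choose a unit vector $u$ orthogonal to these $\omega_j$, independently of the other frequencies. W.o.p.\ $|\omega_j^Tu|\le\ell$ for all $j$. Then $\cP=\delta_{nu/(m\ell)}$ and $\cP'=\delta_0$ have the same sketch, and the integral is at least $cn/(m\ell)$. From now on, $k\ge1$.

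\emph{Step 1: setup.} Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Set
\begin{gather*}
s:=kn/m\le\ell^{-24},\qquad B:=\lceil\ell^{22}k\rceil\le m,\qquad t_j:=\tau_j/s,\qquad p_j:=\varphi(t_j),\\
\mathcal J^*:=\{j:|t_j|\le\ell\},\qquad\mathcal J:=\{j\in\mathcal J^*:Bp_j\ge\ell^{16}\}.
\end{gather*}
W.o.p.\ $|\mathcal J^*|\le\ell kn$. We will use the following elementary fact:
\begin{quote}
$(\ast)$ If $j\in\mathcal J^*$ and $|\nu-1|\le2\ell^{-2}$, the density of $\mathcal N(0,\nu^2)$ lies between $cp_j$ and $Cp_j$ on $[t_j-2/\ell,\,t_j+2/\ell]$.
\end{quote}
Among the coordinates $2,\dots,n$, choose disjoint blocks numbered $0,\dots,\ell$, each of size $d:=\lfloor(n-1)/(\ell+1)\rfloor\ge n/(2\ell)\ge\ell^6$. Let $\omega_j^r$ be the projection of $\omega_j$ on block $r$, and $\nu_j:=\|\omega_j^0\|/\sqrt d$. W.o.p., all ratios $\|\omega_j^r\|/\sqrt d$ are within $\ell^{-2}$ of $1$, the cosines between distinct $\omega_j^0$ are at most $1/2$ in absolute value, and $|\omega_j^Te_1|\le\ell$ for all $j$.

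Start with $\mu_0:=\lfloor\sqrt B\rfloor(\delta_{se_1/\ell}-\delta_0)$. In round $r=1,\dots,\ell$ we obtain $\mu_r$ by adding $B$ dipoles of weight $2^{-r}$, supported in blocks $0$ and $r$. The residuals $b_j^r:=\int h_j\ud\mu_r$ will satisfy
\begin{equation}\label{eq:inv}
|b_j^r|\le2^{-r}\ell^2\sqrt{Bp_j}\qquad(j\in\mathcal J).
\end{equation}
This holds for $r=0$. Indeed $|b_j^0|\le\sqrt B$, and $b_j^0=0$ unless $|t_j|\le1$, in which case $j\in\mathcal J$ and $p_j\ge\varphi(1)$.

\emph{Step 2: a random dipole.} Assume \eqref{eq:inv} at round $r-1$. Bernstein's polynomial inequality states that $|P'(0)|\le\ell^2\max_{[-1,1]}|P|$ when $\deg P\le\ell^2$. By the Hahn--Banach theorem there is a signed measure $\chi$ on $[-1,1]$, of total variation $1\le\|\chi\|\le\ell^2$, with $\int P\ud\chi=P'(0)$ for these polynomials.

Let $g,g'\sim\mathcal N(0,I_d/d)$ be independent vectors in block $0$, and define
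\[
y:=s(g+\ell^{-3}g'),\qquad Z_j:=\ell^3(\omega_j^Tg-t_j)/\nu_j,\qquad\zeta(z):=e^{-z^2/(2\ell^2)}\cos z .
\]
Given the sketch parameters, $Z_j$ has density $\ell^{-3}\varphi(t_j/\nu_j+z/\ell^3)$. Since $\int\varphi(z)\cos z\ud z=e^{-1/2}$, dominated convergence gives, uniformly in $j\in\mathcal J$ as $\ell\to\infty$,
\[
\beta_j:=\E_g[\varphi(Z_j)\zeta(Z_j)]=\ell^{-3}\varphi(t_j/\nu_j)\big(e^{-1/2}+o(1)\big)\ge cp_j\ell^{-3}.
\]
For $i\ne j$, the law of $Z_j$ given $Z_i$ is Gaussian with variance at least $\ell^2$. Multiplying its density by $e^{-z^2/(2\ell^2)}$ gives a Gaussian density of variance at least $\ell^2/2$, times a factor at most $1$. Therefore
\begin{equation}\label{eq:off}
\big|\E_g[\varphi(Z_i)\zeta(Z_j)]\big|\le e^{-\ell^2/4}\qquad(i\ne j).
\end{equation}
Now set
\[
a_j:=-\frac{\|\chi\|\,2^rb_j^{r-1}}{B\beta_j}\quad(j\in\mathcal J),\qquad
v:=\frac s{\ell^3}\sum_{j\in\mathcal J}a_j\nu_j\zeta(Z_j)\frac{\omega_j^r}{\|\omega_j^r\|^2},\qquad
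U_i:=\frac{\ell^3\omega_i^Tv}{s\nu_i}.
\]
By \eqref{eq:inv}, $|a_j|\le C\ell^7/\sqrt{Bp_j}\le C/\ell$. Also $U_i=\sum_{j\in\mathcal J}M_{ij}a_j\zeta(Z_j)$, where the $M_{ij}$ do not depend on $g$, $M_{ii}=1$ and $|M_{ij}|\le2$. Finally, draw $\lambda$ from $|\chi|/\|\chi\|$. Our random dipole is $\delta_{y+\lambda v}-\delta_y$, multiplied by the sign of $\chi$ at $\lambda$.

\emph{Step 3: the dipole is short.} If $|\omega_j^Tg-t_j|>2/\ell$, then $\zeta(Z_j)^2\le e^{-\ell^2}$. Hence
\[
\sum_{j\in\mathcal J}a_j^2\zeta(Z_j)^2\le1+C\ell^{14}\sum_{j\in\mathcal J}\frac{\one\{|\omega_j^Tg-t_j|\le2/\ell\}}{Bp_j}.
\]
To bound the last sum, condition only on the dithers and on $g$, whose norm is within $\ell^{-2}$ of $1$ w.o.p. The summands are then independent and at most $\ell^{-16}$. By $(\ast)$ their total mean is at most $C|\mathcal J^*|/B\le Cd\ell^{-20}$. By \eqref{eq:chernoff}, the sum is at most $Cd\ell^{-20}+\ell^{-14}$ w.o.p. Thus $\sum_ja_j^2\zeta(Z_j)^2\le Cd\ell^{-6}$.

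The coefficients $a_j\nu_j\zeta(Z_j)$ are independent of the symmetric vectors $(\omega_j^r)_j$. For fixed vectors $x_j$ and independent random signs, $\|\sum_j\pm x_j\|\le\ell(\sum_j\|x_j\|^2)^{1/2}$ except with probability $2e^{-\ell^2/2}$ \cite{pinelis}. It follows that $\|v\|\le Cs\ell^{-5}$ w.o.p. The same holds for the vector $v_{-i}$ obtained by omitting the term $j=i$, if present. As $v_{-i}$ is independent of $\omega_i^r$, we have $|\omega_i^Tv_{-i}|\le\ell\|v_{-i}\|$ w.o.p. The omitted term contributes at most $|a_i|$ to $U_i$. So, w.o.p.,
\begin{equation}\label{eq:short}
\|v\|\le s,\qquad\max_{i\le m}|U_i|\le C/\ell\le1 .
\end{equation}
By Markov's inequality, w.o.p.\ over the sketch parameters and the earlier rounds, the conditional probability over $g$ that \eqref{eq:short} fails is negligible. We condition on such an outcome.

\emph{Step 4: one round.} Let $X_i\in\{-1,0,1\}$ be the integral of $\one\{\omega_i^Tx>\tau_i\}$ against the random dipole. Averaging over $g'$ and $\lambda$, and using $\int\mathrm d\chi=0$,
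\[
\E X_i=\|\chi\|^{-1}\,\E_g\int\Phi(Z_i+\lambda U_i)\ud\chi(\lambda).
\]
The entire function $\Phi=\varphi*\one_{(0,\infty)}$ satisfies $|\Phi(z)|\le e^{(\operatorname{Im}z)^2/2}$. When $|U_i|\le1$, Cauchy's estimate thus bounds the $p$th Taylor coefficient of $\lambda\mapsto\Phi(Z_i+\lambda U_i)$ by $e^22^{-p}$. The inner integral is then $\varphi(Z_i)U_i+\mathcal O(\ell^22^{-\ell^2})$. The event $|U_i|>1$ contributes negligibly, since $|U_i|\le m$ always. With \eqref{eq:off} we obtain, up to negligible errors,
\[
\E X_i=a_i\beta_i/\|\chi\|=-2^rb_i^{r-1}/B\qquad(i\in\mathcal J).
\]
Under \eqref{eq:short}, $X_i\ne0$ forces $|\omega_i^Ty/s-t_i|\le2\ell^{-3}$. By $(\ast)$, for $i\in\mathcal J^*$ the probability that $X_i\ne0$ is at most $Cp_i$ plus a negligible term.

Draw $B$ independent dipoles. W.o.p.\ all their atoms satisfy $\|x\|\le3s$ and $\max_j|\omega_j^Tx|<\ell s$. So \eqref{eq:half} applies, and the residuals outside $\mathcal J^*$ stay zero. For $i\in\mathcal J$, Bernstein's tail inequality shows that w.o.p.\ the sum of the $B$ copies of $X_i$ is within $C\ell\sqrt{Bp_i}$ of $-2^rb_i^{r-1}$. This proves \eqref{eq:inv} at round $r$. For $i\in\mathcal J^*\setminus\mathcal J$, \eqref{eq:chernoff} shows that w.o.p.\ at most $C\ell^{16}$ copies are nonzero. The constants, including those in the failure probabilities, are the same in every round.

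After round $\ell$, the residuals vanish outside $\mathcal J^*$. On $\mathcal J^*$ they are integer multiples of $2^{-\ell}$, of magnitude at most $C\ell^{16}$.

\emph{Step 5: exact cancellation.} Partition $\mathcal J^*$, using only the dithers, into at most $C\ell^2k$ groups $\mathcal I$ of size at most $d/4$. A standard Gaussian $d\times p$ matrix has smallest singular value at least $\sqrt d-\sqrt p-t$, except with probability $e^{-t^2/2}$ \cite{ds}. So w.o.p.\ each matrix $(\omega_j^0)_{j\in\mathcal I}$ has smallest singular value at least $\sqrt d/4$. The least-norm solution $x_{\mathcal I}$, in block $0$, of the equations $\omega_j^Tx=\tau_j$ ($j\in\mathcal I$) then has norm at most $2\ell s$.

Given the dithers, $x_{\mathcal I}$ is nonzero and independent of $\omega_i$ for $i\notin\mathcal I$. Almost surely, these $h_i$ are therefore constant near $x_{\mathcal I}$. By linear independence, $(h_j)_{j\in\mathcal I}$ takes every value in $\{0,1\}^{\mathcal I}$ arbitrarily close to $x_{\mathcal I}$. Hence every vector with entries in $\{-1,0,1\}$ and support in $\mathcal I$ is the residual of one dipole in block $0$, with atoms of norm at most $3\ell s$.

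Expand the magnitudes of the remaining residuals in base two. One dipole per group and per digit cancels them exactly. This uses at most $C\ell^3k$ dipoles, of total weight at most $C\ell^{18}k$.

\emph{Step 6: normalization.} We have built $\sum_i\alpha_i(\delta_{x_i}-\delta_{y_i})$ with $\alpha_i>0$ and zero sketch. It has at most $\ell^{24}k$ terms, total weight $\alpha\le2B$, and atoms of norm at most $3\ell s\le1$. Set $\cP:=\alpha^{-1}\sum_i\alpha_i\delta_{x_i}$ and $\cP':=\alpha^{-1}\sum_i\alpha_i\delta_{y_i}$. If $K\ge\sigma m/n$, both have at most $K$ atoms. Otherwise $3\ell s\le\sigma$. In either case $\sigma_K(\cP),\sigma_K(\cP')\le\sigma$. Only the initial dipole leaves $\{x_1=0\}$, so
\[
\int\theta_{e_1}\ud(\cP-\cP')\ge\frac{cs}{\ell\sqrt B}\ge c\,\ell^{-12}\,\frac{n\sqrt k}m .\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:concl}

With Gaussian frequencies, the 1-bit sketch of \cite{qckm} determines the MMD objective of every distribution with $\sigma_K\le\sigma$ to within $\sqrt{n\sigma/m}+n\sqrt K/m$, up to logarithmic factors. When $m\ge nK$ and $n\ge\lceil\log_2m\rceil^8$, no decoder does better. The gain over \eqref{eq:old} comes from using the higher harmonics of the quantizer, which locate the data at fine scales. We have not optimized the logarithmic factors or determined the optimal rate in small fixed dimension. The main open problem is algorithmic: to find a nearly consistent distribution in polynomial time, or to prove convergence when the corrected cost of Prop.~\ref{prop:pilot} is minimized repeatedly.

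\end{document}
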